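# A Short Proof of the Regret Bound for Learning in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a Markov decision process may face transitions that are stochastic at some state-action pairs and adversarial at others, without being told which are which. Lim, Xu and Mannor showed that their algorithm OLRM then has regret $\tilde{\mathcal O}(ST^{3/2}\sqrt{Am})$ over $m$ episodes of length $T$. We give a short proof of this theorem for the unmodified algorithm, with an explicit constant. The proof has a single probabilistic step, and it adds up the regret by the same calculation for stochastic and adversarial pairs.

## 1 Introduction

Planning in a Markov decision process (MDP) requires transition probabilities, which are seldom known exactly. Robust MDPs [Iyengar, 2005, Nilim and El Ghaoui, 2005] let an adversary choose them from given uncertainty sets. Guarding against this adversary everywhere wastes reward if it controls only part of the system.

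[Lim et al., 2013] showed that one can learn where protection is needed (see also the journal version, [Lim et al., 2016]). Their algorithm, OLRM, combines the optimism of UCRL2 [Jaksch et al., 2010] with a consistency check in the spirit of [Bubeck and Slivkins, 2012]. Their main theorem gives square-root regret against the minimax policy that knows which state-action pairs are adversarial.

The only proof we know is theirs. As laid out in Section 4 of [Lim et al., 2013], it has three probabilistic lemmas. The first imports the $\ell_1$ deviation bound of [Weissman et al., 2003]. The other two apply the Azuma-Hoeffding inequality separately, to show that stochastic pairs pass the check and that the computed values are optimistic. The regret is then bounded by two arguments: the shrinking of the optimistic gap for stochastic pairs, as in UCRL2, and the check for adversarial pairs.

In this work, we shorten the proof using two observations. First, the statistic that OLRM checks already bounds a pair's share of the regret, up to exploration bonuses and boundary terms. The check therefore caps this share for *every* pair that has not failed it, whatever the nature of the pair. The separate regret analysis of stochastic pairs disappears, and no lemma about UCRL2 is needed. Second, all remaining random quantities are values of one martingale per pair, evaluated on different test vectors. One union bound controls them all, and the rest of the proof is deterministic.

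We keep from [Lim et al., 2013] the plan of excluding false alarms and then proving optimism, the splitting of the check statistic used for the former, and the use of the check against undetected adversaries. We assume none of their results.

Section 2 describes the model and the origin of the tools we use. Section 3 recalls OLRM and states the theorem. Section 4 contains the complete proof, and Section 5 concludes.

## 2 Problem setting

The state space $\mathcal S$ and the action space $\mathcal A$ have finite sizes $S$ and $A$. Each pair $x=(s,a)$ has a known reward $r(x)\in[0,1]$ and a known set $\mathcal U(x)$ of distributions on $\mathcal S$. As in [Lim et al., 2013], minima over $\mathcal U(x)$ are assumed to be attained. For a distribution $p$ and a vector $f$ on $\mathcal S$, we write $pf=\sum_s p(s)f(s)$.

An unknown set $\mathcal F$ of pairs is adversarial. For $x\in\mathcal F$, the *admissible* distributions are the elements of $\mathcal U(x)$. Every other pair is stochastic and has just one admissible distribution, which is unknown. At each visit to $x$, the environment picks an admissible distribution, possibly using the whole history. The next state is drawn from it, and the learner sees only that state.

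An analysis in this setting has to deal with three difficulties:

1. The transitions from an adversarial pair are not identically distributed.
2. The learner's value vectors depend on the samples used to evaluate them.
3. The number of samples is random.

The first is met by testing the samples against the fixed minimax value function, a standard route to optimism (see, e.g., [Azar et al., 2017]). The second is met by testing against all vertices of a cube, which is the idea behind the bound of [Weissman et al., 2003]. The third is met by grouping sample sizes into dyadic blocks, as in [Darling and Robbins, 1967] and [Dann et al., 2017, Lemma F.1]. All three devices fit into the proof of Lemma 1 below.

Later work studies regret against minimax values when the adversary's options are also unknown. [Tian et al., 2021] obtain a rate of $m^{2/3}$ in Markov games. Rates of $\sqrt m$ are obtained by [Appel and Kosoy, 2025] for robust MDPs and by [Liu et al., 2026] for Markov games, with algorithms that are not computationally efficient. None of these results bounds the regret of OLRM.

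## 3 Algorithm and main result

Play proceeds in episodes with stages $t=0,\dots,T-1$ and arbitrary start states. For a policy $\pi=(\pi_t)$, let $V_t^\pi(s)$ be the expected reward collected from state $s$ at stage $t$ to the end of the episode, minimized over admissible choices at each stage. Let $V_t^*(s)=\max_\pi V_t^\pi(s)$, which lies in $[0,T-t]$. Writing $(s_t^i,a_t^i)$ for the pair visited at stage $t$ of episode $i$, the regret is

$$\Delta(m)=\sum_{i=1}^m\Big(V_0^*(s_0^i)-\sum_{t=0}^{T-1}r(s_t^i,a_t^i)\Big).$$

We need only the easy half of the robust Bellman equation. For each $s$ and $t\le T-2$, there is an action $a$ such that

$$V_t^*(s)\le r(s,a)+pV_{t+1}^*\quad\text{for every $p$ admissible for }(s,a). \tag{1}$$

To see this, take $\pi$ attaining $V_t^*(s)$ and put $a=\pi_t(s)$. Against $\pi$, the adversary faces an ordinary finite-horizon MDP, so $V_t^\pi(s)=r(s,a)+\min_p pV_{t+1}^\pi$, with the minimum over admissible $p$. Now use $V_{t+1}^\pi\le V_{t+1}^*$.

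OLRM takes a parameter $\delta\in(0,1)$ and maintains a set $F$ of *flagged* pairs, initially empty. It runs in epochs $k=1,2,\dots$, which may begin in the middle of an episode.

> **Epoch $k$ of OLRM** [Lim et al., 2013]
>
> 1. Compute the policy of Section 3.1 from the current data and the current $F$.
> 2. Follow it until the visit count of some pair has doubled since the epoch began,[1] or an unflagged pair fails the check of Section 3.2. A pair that fails joins $F$ permanently.

### 3.1 Computing an optimistic policy

Let $N_k(x)$ be the number of visits to $x$ before epoch $k$, and let $\hat P_k(x)$ be the empirical distribution of the resulting next states. If there were no visits, $N_k(x)=1$ and $\hat P_k(x)$ is an arbitrary distribution. The exploration bonus is

$$b_k(x)=T\sqrt{\frac{2\ell_k}{N_k(x)}},\qquad\text{where}\quad \ell_k=\log\frac{2SATk^2}{\delta}.$$

Put $\tilde V_T^k=0$ and $\tilde Q_{T-1}^k=r$. For $t\le T-2$, put

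$$\tilde Q_t^k(x)=\begin{cases}\min\big\{T-t,\ r(x)+\min_{p\in\mathcal U(x)}p\tilde V_{t+1}^k\big\}, & x\in F,\\[2pt] \min\big\{T-t,\ r(x)+\hat P_k(x)\tilde V_{t+1}^k+b_k(x)\big\}, & x\notin F.\end{cases} \tag{2}$$

Here $\tilde V_t^k(s)=\max_a\tilde Q_t^k(s,a)$ for $t\le T-1$, and the policy plays a maximizing action. All these values lie in $[0,T]$.

### 3.2 Stochasticity check

When a pair $x$ is fixed, we omit it from the notation. Suppose its $j$th visit occurs in epoch $k_j$ at stage $t_j$, and the next state $s_j'$ is drawn from $p_j$. Define

$$v_j=\tilde V_{t_j+1}^{k_j},\qquad Z_n=\sum_{j=1}^n\big(\hat P_{k_j}v_j-v_j(s_j')\big),\qquad c_\tau=T\sqrt{S\log\frac{4SAT\tau^2}{\delta}}.$$

An unflagged pair whose $n$th visit is step $\tau$ of the whole run fails the check if

$$Z_n>5c_\tau\sqrt n .$$

Note that $c_\tau\ge T$ and that $c_\tau$ increases with $\tau$.

### 3.3 Main result

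The following is Theorem 1 of [Lim et al., 2013], with the constant and the logarithm made explicit.

**Theorem 1.** *With probability at least $1-\delta$, OLRM satisfies, for all $m\ge1$ simultaneously,*

$$\Delta(m)\le 14\,S\,T^{3/2}\sqrt{Am\log\frac{4SAT^3m^2}{\delta}}.$$

The bonus and the threshold are exactly those of the original algorithm, and the $\delta$ in the conclusion is the one given to the algorithm. The adversary may be adaptive, and the uncertainty sets need not be convex.

## 4 Analysis of OLRM

Lemma 1 provides one event of probability at least $1-\delta$. On that event, Lemma 2 gives optimism, and the theorem follows by summing over pairs. If $T=1$, OLRM is greedy and has zero regret, so we assume $T\ge2$.

The doubling rule gives $N_{k+1}\le2N_k$ and $j\le2N_{k_j}$. Since $N_1=1$, every pair satisfies

$$N_k<2^k\qquad\text{and}\qquad\sum_{j=1}^n\frac1{\sqrt{N_{k_j}}}\le\sum_{j=1}^n\sqrt{\frac2j}\le\sqrt{8n}. \tag{3}$$

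Our only probabilistic tool is the maximal form of the Azuma-Hoeffding inequality [Hoeffding, 1963, Azuma, 1967].[2] Let $(M_n)$ be a martingale with $M_0=0$, each of whose increments lies in an interval of length $T$ determined by the past. Then for $N\ge1$ and $y>0$,

$$\Pr\Big(\max_{n\le N}|M_n|\ge y\Big)\le2\exp\Big(-\frac{2y^2}{NT^2}\Big). \tag{4}$$

For a fixed pair, a *test* is a sequence $f=(f_j)$ of vectors in $[0,T]^{\mathcal S}$ such that $f_j$ is determined before $s_j'$ is drawn. Examples are $v=(v_j)$ and any fixed vector, regarded as a constant sequence. Define

$$M_n(f)=\sum_{j=1}^n\big(p_jf_j-f_j(s_j')\big),$$

where visits that never occur contribute zero. Given everything that precedes the draw of $s_j'$, including $p_j$, the $j$th term has mean zero and lies in $[p_jf_j-T,\ p_jf_j]$. Thus (4) applies to $M_n(f)$ for stochastic and adversarial pairs alike.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all pairs and all $n\ge1$:*

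*(a) $|M_n(V_t^*)|\le T\sqrt{2n\ell_k}$ whenever $n<2^k$ and $1\le t\le T-1$;*

*(b) $|M_n(f)|\le c_\tau\sqrt n$ whenever $n\le\tau$, for $f=v$ and for all constant $f\in[0,T]^{\mathcal S}$.*

*Proof.* If $S=1$, every $M_n(f)$ is zero, so let $S\ge2$. Give weight $w=2$ to the $T-1$ tests in (a). Give weight $w=S$ to $v$ and to the $2^S$ constant tests in $\{0,T\}^{\mathcal S}$. For each pair, each of these tests and each $i\ge1$, apply (4) with $N=2^i$ and $y=T\sqrt{w2^{i-1}\ell_i}$. Except with probability $2e^{-w\ell_i}$, this gives

$$|M_n(f)|\le T\sqrt{wn\ell_i}\qquad\text{for }2^{i-1}\le n<2^i. \tag{5}$$

Since $e^{-\ell_i}\le\frac12$ and $S\ge2$, we have $(2^S+1)e^{-S\ell_i}\le5e^{-2\ell_i}$. The total failure probability is therefore at most

$$\sum_{i\ge1}2SA(T+4)e^{-2\ell_i}=\frac{(T+4)\delta^2}{2SAT^2}\sum_{i\ge1}\frac1{i^4}\le\frac38\cdot\frac{\pi^4}{90}\,\delta^2<\delta .$$

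Now (5) implies (a), because $n<2^k$ forces $i\le k$. It implies (b) for $v$ and for the vertices $\{0,T\}^{\mathcal S}$, because $i\le n\le\tau$. On constant tests $M_n(f)$ is linear in $f$, so its absolute value on the cube is largest at a vertex. $\square$

From here on, we fix a run in which (a) and (b) hold.

**Lemma 2.** *At all times $F\subseteq\mathcal F$. Moreover, $\tilde V_t^k\ge V_t^*$ for all $k$ and all $t\le T-1$.*

*Proof.* If a pair was visited before epoch $k$, then for every vector $f$,

$$\hat P_kf=\frac1{N_k}\sum_{j=1}^{N_k}p_jf-\frac{M_{N_k}(f)}{N_k}. \tag{6}$$

Consider a stochastic pair, so that all $p_j$ equal one distribution $p$, and let its $n$th visit be step $\tau$. For $j\le n$, (6) and (b) give

$$(\hat P_{k_j}-p)f\le c_\tau/\sqrt{N_{k_j}}\qquad\text{for all }f\in[0,T]^{\mathcal S}.$$

This also holds if the pair was not visited before epoch $k_j$, since $c_\tau\ge T$. Taking $f=v_j$ and using (3) and (b), we get

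$$Z_n=\sum_{j=1}^n(\hat P_{k_j}-p)v_j+M_n(v)\le(\sqrt8+1)\,c_\tau\sqrt n<5c_\tau\sqrt n .$$

So the pair is never flagged, which proves the first claim.

For the second, fix $k$ and use backward induction on $t$. Equality holds at $t=T-1$. For $t\le T-2$ and a state $s$, take $x=(s,a)$ as in (1). It suffices to show $\tilde Q_t^k(x)\ge V_t^*(s)$. The truncation in (2) is harmless because $V_t^*(s)\le T-t$.

- If $x\in F$, every $p\in\mathcal U(x)$ is admissible by the first claim. Then $r(x)+p\tilde V_{t+1}^k\ge r(x)+pV_{t+1}^*\ge V_t^*(s)$.
- If $x\notin F$ is unvisited, then $b_k\ge T\sqrt{2\log2}>T\ge V_t^*(s)$.
- If $x\notin F$ has been visited, (a) and (3) give $M_{N_k}(V_{t+1}^*)/N_k\le b_k$. By the induction hypothesis, (6) and (1),

$$r(x)+\hat P_k\tilde V_{t+1}^k+b_k\ \ge\ r(x)+\frac1{N_k}\sum_{j=1}^{N_k}p_jV_{t+1}^*\ \ge\ V_t^*(s).\qquad\square$$

It remains to read the regret off the check.

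*Proof of Theorem 1.* Fix $m$ and let $\tau=mT$. A step from $(s,a)$ to $s'$, at stage $t$ in epoch $k$, has *residual*

$$\varepsilon=\tilde V_t^k(s)-r(s,a)-\tilde V_{t+1}^k(s').$$

Charge $\varepsilon$ to the pair $(s,a)$, and charge it a further $T$ if the step ends an epoch. Along an episode the residuals telescope, except for an error of at most $T$ at each change of epoch. So if episode $i$ starts in epoch $k$, its charges total at least $\tilde V_0^k(s_0^i)-\sum_t r(s_t^i,a_t^i)$. By Lemma 2, $\Delta(m)$ is at most the sum of all charges.

Fix a pair $x$ with $n\ge1$ visits in the first $\tau$ steps. Let $h\in\{1,\dots,n\}$ be the number of these visits that begin with $x$ unflagged. The policy is greedy, so (2) bounds the residual of the $j$th visit by

$$\varepsilon_j\le\begin{cases}b_{k_j}+\hat P_{k_j}v_j-v_j(s_j'), & j\le h,\\ p_jv_j-v_j(s_j'), & j>h.\end{cases}$$

The second line uses $p_j\in\mathcal U(x)$, which holds because $F\subseteq\mathcal F$. Both lines also hold at stage $T-1$, where $\varepsilon_j=0$ and $v_j=0$. Summing gives

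$$\sum_{j=1}^n\varepsilon_j\le\sum_{j=1}^hb_{k_j}+Z_h+\big(M_n(v)-M_h(v)\big).$$

We bound the three terms in turn.

- Since $k_j\le\tau$, we have $b_{k_j}\le c_\tau\sqrt{2/N_{k_j}}$. By (3), the bonuses sum to at most $4c_\tau\sqrt n$.
- Either $h=1$ or visit $h-1$ passed the check. Hence $Z_h\le Z_{h-1}+T\le5c_\tau\sqrt n+T$.
- By (b), $M_n(v)-M_h(v)\le2c_\tau\sqrt n$.

The pair ends at most $1+\log_2n$ epochs by doubling, and at most one by failing the check. As $3+\log_2n\le3\sqrt n$ and $T\le c_\tau$, its total charge is at most

$$11c_\tau\sqrt n+T(3+\log_2n)\le14c_\tau\sqrt n .$$

The visit counts of the $SA$ pairs sum to $\tau$. By the Cauchy-Schwarz inequality, $\Delta(m)\le14c_\tau\sqrt{SA\tau}$, which is the stated bound. The event of Lemma 1 does not depend on $m$, so the bound holds for all $m$ at once. $\square$

## 5 Conclusion

We proved the finite-horizon regret bound for OLRM from one maximal inequality and one union bound. The main saving is that the check itself limits what an unflagged pair can cost, so the regret calculation never asks whether that pair is stochastic. [Lim et al., 2013] also give an average-reward result for a second algorithm, OLRM2, which we have not treated here.

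## Footnotes

[1] For a pair with no earlier visits, doubling may be read as reaching one visit, as in UCRL2, or as reaching $2N_k=2$ visits. The proof is valid under both readings.

[2] By Hoeffding's lemma, $\exp(\lambda M_n-\lambda^2T^2n/8)$ is a nonnegative supermartingale. Ville's maximal inequality with $\lambda=\pm4y/(NT^2)$ then gives (4). See [Howard et al., 2020] for a general account.
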